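# A Sharp Threshold for Transfer via Unknown Soft Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft homomorphism maps each state of a target MDP to a distribution over the states of a solved source MDP. Sorg and Singh showed that an agent holding such a mapping can transfer the optimal Q-function with error at most $KH$, where $H=1/(1-\gamma)$ and $K$ measures how far the mapping is from deterministic. We determine how many simulator queries are needed to match or improve this bound at one state, when the agent knows the source and $K$ but not the mapping. We consider finite targets of any size, and sources whose optimal values span at most $200H^2K$ and whose numbers of states and actions obey fixed bounds (at least thirteen and five). In this setting the bound is a sharp threshold. For each fixed $\theta\in(0,1/8]$, the worst-case number of queries is polynomial in $H$ for error $(1+\theta)KH$, is $2^{\Theta(\sqrt H)}$ for error $KH$, and is $2^{\Theta(H)}$ for error $(1-\theta)KH$. The bound remains an obstacle when the mapping is promised to transfer the Q-function with no error at all. Beating it by a factor $\alpha\in[1,H]$ then takes $2^{\Theta(\alpha)}$ queries, up to a factor polynomial in $H$.

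**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** transfer learning, Markov decision process, soft homomorphism, sample complexity

## 1. INTRODUCTION

An agent that has solved one task should need less experience to solve a similar one. When tasks are Markov Decision Processes (MDPs), similarity can be expressed by a homomorphism from the new *target* task to the solved *source* task [8]. Sorg and Singh [9] allowed this mapping to be stochastic. Their *soft homomorphisms* cover more pairs of tasks, and the error of the transferred Q-function is at most $K/(1-\gamma)$, where $K$ vanishes for deterministic mappings.

This guarantee describes an agent that already has the mapping. Sorg and Singh give two ways to obtain one: a quadratic program, which needs a complete model of the target, and an online method, whose data efficiency they leave unexamined. We ask how much experience *any* method needs before the source becomes useful.

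Without a source, the answer is exponential in the horizon $H=1/(1-\gamma)$. Kearns, Mansour and Ng [6] showed that the values at one state can be estimated with a number of simulator queries independent of the size of the MDP. They also showed, by hiding a reward in a binary tree, that the exponential dependence is unavoidable. Related lower bounds hold with rich observations [7], with linear Q-functions of growing dimension [11], and with large latent models behind an unknown deterministic decoder [1]. None of these addresses a known source of constant size. Recording the depth in the usual tree already takes one abstract state per level.

Our construction stores the depth in the *weights* of the soft mapping, which lets thirteen source states describe a tree of depth proportional to $H$. We obtain three results.

1. For every integer $1\le n\le H/8$, error $\gamma^n(1+\frac1{200n})KH$ can require $2^n/6$ queries (Theorem 2).
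2. If the mapping is promised to transfer the Q-function exactly, error $KH/(20n)$ can still require $2^n/6$ queries (Theorem 1). For the same source, three queries would give the exact answer if the mapping were deterministic.
3. Both bounds are tight up to constant factors in $n$ and a factor polynomial in $H$, for sources of bounded size whose values span at most $200H^2K$ (Theorem 3 and Corollary 2).

In particular, the bound $KH$ of [9], with its constant equal to one, separates polynomial from exponential sample cost.

### 1.1 Background on Soft Homomorphisms

Let $M=\langle S,A,T,R,\gamma\rangle$ be the target and $M'=\langle X,A,T',R',\gamma\rangle$ the source. Both are finite, rewards are real numbers, and $1/2\le\gamma<1$. We write $Q^*,V^*$ for the optimal values of the target and $Q',V'$ for those of the source. Let $k=|X|$ and $\Lambda=\max_xV'(x)-\min_xV'(x)$. Let $Q'_m$ be the iterates of value iteration in the source, started from $Q'_{-1}=0$.

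*Definition 1* ([9]). A *soft homomorphism* $f$ gives each $s\in S$ a distribution $f_s$ on $X$ such that, for all $s,a,x'$,

$$\sum_x f_s(x)R'(x,a)=R(s,a),\tag{1}$$

$$\sum_x f_s(x)T'(x,a,x')=\sum_{s'}T(s,a,s')f_{s'}(x').\tag{2}$$

The *lifted* values are $\hat Q(s,a)=\sum_xf_s(x)Q'(x,a)$ and $\hat V(s)=\max_a\hat Q(s,a)$. We call $f$ *exact* if $\hat Q=Q^*$.

Let $\tilde x_s$ be a most likely state under $f_s$, and call $1-f_s(\tilde x_s)$ the *softness* at $s$. Let $Q_m^+(s)$ and $Q_m^-(s)$ be the largest and smallest values of $Q'_m(x,a)$ over all actions and all $x$ in the support of $f_s$. The constant of [9] is

$$K(f)=\sup_{s,m}\,(1-f_s(\tilde x_s))\,(Q_m^+(s)-Q_m^-(s)).$$

For a function $v$ on $S$, define

$$(Bv)(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')v(s'),\qquad (Lv)(s)=\max_a(Bv)(s,a).$$

Let $\beta=\max_{s,a}(\hat Q-B\hat V)(s,a)$. The following lemma restates Theorem 1 and Corollary 2 of [9] in the form we need.

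LEMMA 1. *For every soft homomorphism $f$:*

*(a) $|\hat V(s)-V'(\tilde x_s)|\le K(f)$ for all $s$.*

*(b) $0\le\beta\le K(f)$, and $\hat V-(1-\gamma^j)\beta H\le L^j\hat V\le\hat V$ for all $j\ge0$.*

*(c) $\hat V-\beta H\le V^*\le\hat V$ and $\hat Q-\beta H\le Q^*\le\hat Q$.*

*(d) $f$ is exact if and only if $\beta=0$. This holds if, for each $s$, some action is optimal at every source state in the support of $f_s$.*

PROOF. Letting $m\to\infty$ in the definition of $K(f)$ gives $|\hat Q(s,a)-Q'(\tilde x_s,a)|\le K(f)$, which implies (a).

Put $\bar V(s)=\sum_xf_s(x)V'(x)$. Equations (1) and (2) give $\hat Q=B\bar V$. If $a$ is optimal at $\tilde x_s$, then

$$0\le\bar V(s)-\hat V(s)\le\sum_{x\ne\tilde x_s}f_s(x)\,(V'(x)-Q'(x,a))\le K(f).$$

Hence $0\le\hat Q-B\hat V\le\beta\le K(f)$, and so $\hat V-\beta\le L\hat V\le\hat V$. Iterating gives (b). Letting $j\to\infty$, and then applying $B$, gives (c).

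If $f$ is exact, then $\hat Q=B\hat V$, so $\beta=0$. The converse follows from (c). A common optimal action at every $s$ gives $\bar V=\hat V$, and again $\beta=0$. □

## 2. UNKNOWN SOFT HOMOMORPHISMS

We now withhold the mapping from the agent.

*Definition 2.* A *planner* receives the source, a number $K>0$, and a target state $s_0$. It is promised that some soft homomorphism $f$ with $K(f)\le K$ exists. A *query* $(s,a)$ returns $R(s,a)$ and an independent sample from $T(s,a,\cdot)$. The planner outputs a number $q(a)$ for each action. It has *error* $\varepsilon$ if, on every admissible input,

$$\max_a|q(a)-Q^*(s_0,a)|\le\varepsilon$$

with probability at least $2/3$. Its cost is the largest number of queries it makes.

Our lower bounds allow queries at arbitrary states. Multiplying all rewards by a positive constant multiplies $K(f)$, $\Lambda$ and all values by that constant. It therefore suffices to prove each lower bound for one value of $K$.

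### 2.1 Soft Locks

Both lower bounds use one transition structure, a version of the hidden-leaf tree of [6]. Fix an integer $n\ge1$ and put $\lambda=1-1/n$. Note that $\lambda^t\ge1/3$ for $0\le t<n$.

**The source.** There is an absorbing state $\bot$ with reward zero. The other twelve states are triples $(d,\tau,e)$, with a *key* $d\in\{0,1,*\}$, a *sign* $\tau\in\{+,-\}$ and a *clock bit* $e\in\{0,1\}$. A triple is *closed* if $d=*$ and *open* otherwise.

Let $\nu_{\rm open}(u)$ be the distribution in which $d$ is uniform on $\{0,1\}$, $\tau$ is uniform, and $e=1$ with probability $u$, all independently. Define $\nu_{\rm closed}(u)$ in the same way with $d=*$.

There are five actions. The action *stop* leads to $\bot$. The other four are *moves* $(b,\sigma)\in\{0,1\}\times\{+,-\}$. From $(d,\tau,e)$, the move $(b,\sigma)$ leads to $\nu_{\rm open}(\lambda e)$ if $b=d$, and to $\nu_{\rm closed}(\lambda e)$ otherwise.

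A move *matches* if $\sigma=\tau$. Its reward depends only on whether it matches, on $e$, and on whether the state is open. We will choose the rewards so that

$$\text{the stop reward, and the sum of the matching and non-matching rewards, depend only on }e.\tag{3}$$

**The targets.** Fix $u_0\in[0,1]$ and put $u_t=u_0\lambda^t$. There is a target $M_w$ for each string $w\in\{0,1\}^n$. Its states are a *copy* of each source state, together with *nodes* $(p,i,\tau)$. Here $p$ is a binary string whose length $t<n$ is the *depth* of the node, $i$ is a bit, and $\tau$ is a sign. The start state is $s_0=(\text{empty string},0,+)$.

Copies have the transitions of the source, and *stop* always leads to the copy of $\bot$. A move $(b,\sigma)$ at a node appends the bit $b\oplus i$ to $p$, giving a string $p'$.

- If $t<n-1$, the next state is $(p',i',\tau')$ with $i'$ and $\tau'$ uniform and independent.
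- If $t=n-1$, we say that the state-action pair *spells* $p'$. The next state is a copy, drawn from $\nu_{\rm open}(u_n)$ if $p'=w$ and from $\nu_{\rm closed}(u_n)$ otherwise.

A node is *open* if $p$ is a prefix of $w$, and its key is then $d=i\oplus w_{t+1}$. Any other node is *closed* and has key $*$. Thus a move leads to an open state exactly when $b=d$.

**The mapping.** A node of depth $t$, key $d$ and sign $\tau$ is mapped to a distribution on the four states $(d,\pm\tau,e)$ in which $e=1$ has probability $u_t$. The weights of these four states may depend only on $t$ and on whether the node is open.

Each copy is mapped to its original, with one exception: the copy of $(*,\tau,0)$ is mapped to $(*,-\tau,0)$ with a probability $\psi$, and to its original otherwise. The rewards of the target are *defined* by (1).

We call the lock *balanced* if all nodes, open or closed, have the same reward for a matching move.

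LEMMA 2. *The mapping is a soft homomorphism from $M_w$ to the source. If (3) holds and the lock is balanced, then the rewards of $M_w$ do not depend on $w$.*

PROOF. Equation (1) holds by definition, and (2) is immediate for *stop* and at the copy of $\bot$.

Consider a move $(b,\sigma)$ at a state $s$ with key $d$, and let $u$ be the probability of $e=1$ under $f_s$. The left side of (2) is $\nu_{\rm open}(\lambda u)$ if $b=d$ and $\nu_{\rm closed}(\lambda u)$ otherwise, because both distributions are affine in their argument.

On the right side, the successor is open exactly when $b=d$. Its image has clock bit 1 with probability $\lambda u$. The successor's sign is uniform, so the sign of its image is uniform and independent of the other coordinates. If the successor is open, its key is also uniform and independent; for a node this is because $i'$ is uniform. The two sides therefore agree.

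By (3), the stop reward at a node and the sum of its two move rewards depend only on $u_t$. Balance fixes the matching reward, and hence the non-matching one. The rewards of the copies do not involve $w$. □

LEMMA 3. *Suppose that (3) holds, the lock is balanced, and for every $w$,*

$$Q^*(s_0,(w_1,+))-Q^*(s_0,(1-w_1,+))>2\varepsilon.$$

*Then a planner with error $\varepsilon$ on all the targets $M_w$ has cost at least $2^n/6$.*

PROOF. Comparing $q((0,+))$ with $q((1,+))$ identifies $w_1$ with probability at least $2/3$. Let $N$ be the cost of the planner.

Let $M_\emptyset$ be the MDP with the same rewards in which every move at depth $n-1$ leads to $\nu_{\rm closed}(u_n)$. It differs from $M_w$ only at pairs that spell $w$. Run the planner on $M_\emptyset$ for at most $N$ queries. This run can be coupled with the run on $M_w$ so that they agree unless one of its queries spells $w$.

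Choose $w$ uniformly. The run on $M_\emptyset$ is independent of $w$. It spells $w$ with probability at most $N/2^n$, and it guesses $w_1$ with probability at most $1/2$. Hence $2/3\le1/2+N/2^n$. □

The target $M_w$ has $4(2^n-1)+13$ states, so this cost is a constant fraction of its size.

### 2.2 Lower Bounds

We begin with the most favorable promise: the mapping, once found, would transfer the Q-function perfectly.

THEOREM 1. *Let $K>0$, and let $n$ be an integer with $1\le n\le H/8$. There is a source with thirteen states, five actions and $\Lambda\le KH$ that has the following property. Any planner with error $KH/(20n)$ on all targets that have an exact soft homomorphism with $K(f)\le K$ has cost at least $2^n/6$.*

PROOF. We take $K=6n/H$, so the error in question is $3/10$. The source rewards satisfy (3):

| State | Matching move | Non-matching move | Stop |
|---|---|---|---|
| open | $1/H$ | $-1/H$ | $e$ |
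| closed | $e/n$ | $-e/n$ | $e$ |

Put $u_0=3n/H\le3/8$ and $\psi=0$. Then $u_t\ge n/H$ for $t<n$. An open node puts weight $1-u_t$ on $(d,\tau,0)$ and $u_t$ on $(d,\tau,1)$. A closed node puts weight $1-u_t$ on $(*,\tau,0)$ and $(u_t\pm n/H)/2$ on $(*,\pm\tau,1)$. Both have matching reward $1/H$, so the lock is balanced.

We claim that $V'=1$ at open states and $V'=e$ at closed states. At an open state, the move $(d,\tau)$ attains $1/H+\gamma=1$, and no action gives more. At a closed state, *stop* attains $e$, and a move gives at most $e/n+\gamma\lambda e\le e$. This verifies the Bellman equation and shows that $\Lambda=1\le KH$.

The move $(d,\tau)$ is optimal throughout the support of an open node, and *stop* is optimal throughout the support of a closed node. Copies are mapped deterministically. By Lemma 1(d), $f$ is exact.

The softness is at most $u_0$. By induction, $0\le\max_aQ'_m(x,a)\le V'(x)$, so $Q'_m$ takes values in $[-1,1]$. Therefore $K(f)\le2u_0=K$.

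Since $Q^*=\hat Q$,

$$Q^*(s_0,(w_1,+))=1,\qquad Q^*(s_0,(1-w_1,+))=1/H+\gamma u_1\le u_0\le3/8.$$

The gap exceeds $6/10$, and Lemma 3 applies. □

In words, open and closed nodes display the same stream of rewards. An open node can sustain the stream forever. A closed node imitates it by drawing on the weight $u_t$, which lasts for $n$ steps.

Softness is essential here. For a deterministic homomorphism into the same source, three queries determine $Q^*(s_0,\cdot)$. The rewards of *stop* and of the move $(0,+)$ determine everything relevant except the key of an open state. One more move, made at the sampled successor, shows whether that successor is open, and so reveals the key.

Without exactness, we can make open nodes underpay and closed copies underpay, each by about $K$ per step. Adding the clock of Theorem 1 then pushes the lower bound slightly *above* $\gamma^nKH$.

THEOREM 2. *Let $K>0$, and let $n$ be an integer with $1\le n\le H/8$. There is a source with thirteen states, five actions and $\Lambda\le200H^2K$ for which any planner with error*

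$$\gamma^n\Big(1+\frac1{200n}\Big)KH$$

*has cost at least $2^n/6$.*

PROOF. Put

$$P=1600nH,\qquad y=\frac P{2n},\qquad\rho=\frac1{30n},\qquad u_0=\frac1{5P}.$$

We take $K=1+4H/P=1+1/(400n)$. The source rewards satisfy (3):

| State | Matching move | Non-matching move | Stop |
|---|---|---|---|
| open, $e=0$ | $1$ | $-P$ | $-P$ |
| closed, $e=0$ | $-\rho$ | $1+\rho-P$ | $-P$ |
| open, $e=1$ | $-P$ | $-P$ | $0$ |
| closed, $e=1$ | $y-\rho$ | $\rho-y-2P$ | $0$ |

*The mapping.* Let $\Gamma=P-1-2\rho\ge P-2$. This is the difference between the two move rewards of a closed state with $e=0$. A node puts weight $u_t$ on $(d,\tau,1)$, weight $\varphi_t$ on $(d,-\tau,0)$, and the rest on $(d,\tau,0)$, where

$$\varphi_t=\frac1{P+1}-u_t\ \text{ if the node is open},\qquad\varphi_t=\frac{u_ty-\rho}{\Gamma}\ \text{ if it is closed}.$$

These weights are nonnegative, because $u_t\le1/(5P)$ and $u_ty=\lambda^t/(10n)\in[\rho,3\rho]$.

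The matching reward is $1-(P+1)(u_t+\varphi_t)=0$ at an open node and $-\rho+u_ty-\Gamma\varphi_t=0$ at a closed node. The lock is therefore balanced. The non-matching reward at a node is negative.

Finally, put $\psi=1/\Gamma$. Every move at a copy of $(*,\tau,0)$ then has reward at most $-1-\rho$.

*The constant $K(f)$.* Every source state has an action with reward at least $-1$, so $\max_aQ'_m(x,a)\ge-H$ for all $x$ and $m$.

By induction on $m$, we have $Q'_m\le eP/2$ at closed states and $Q'_m\le H$ at open states. At a closed state with $e=0$, no positive reward is reachable. At a closed state with $e=1$, a move gives at most $y+\lambda P/2=P/2$. At an open state with $e=0$, every successor of a move also has $e=0$, so a move gives at most $1+\gamma H=H$. At an open state with $e=1$, a move gives at most $-P+P/2$. The action *stop* never gives more than zero.

It follows that $\Lambda\le P/2+H\le200H^2K$. At the target states that are not mapped deterministically, we obtain these bounds:

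| Target state | Softness at most | $Q'_m$ on the support lies in |
|---|---|---|
| open node | $1/(P+1)$ | $[-P-H,\ H]$ |
| closed node | $\frac1{5P}+\frac1{15(P-2)}\le\frac{0.27}P$ | $[-5P/2-H,\ P/2]$ |
| copy of $(*,\tau,0)$ | $1/(P-2)$ | $[-P-H,\ 0]$ |

In each row, the softness times the length of the interval is at most $1+4H/P$. Hence $K(f)\le K$.

*The gap.* Consider the policy that plays the matching move with the correct key, and stops at copies with $e=1$. It earns zero for $n$ steps. With probability $1-u_n$, it then earns 1 per step forever. Thus

$$Q^*(s_0,(w_1,+))\ge\gamma^n(1-u_n)H.\tag{4}$$

For the other direction, let $G(u)=-(1+\rho)H+u(y+1)n$. Define $g$ to be $0$ at the copy of $\bot$, $G(e)$ at closed copies, and $\gamma^{n-t}G(u_n)$ at closed nodes of depth $t$. No transition leaves this set of states. We check that $Lg\le g$ on it.

- At a closed copy with $e=0$, a move gives at most $-1-\rho+\gamma G(0)=G(0)$. Stopping gives $-P\le G(0)$.
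- At a closed copy with $e=1$, a move gives at most $y-\rho+\gamma G(\lambda)$. This is at most $G(1)$, because $G(1)-\gamma G(\lambda)\ge-(1+\rho)+(y+1)$. Stopping gives $0\le G(1)$.
- At a closed node, moves have nonpositive reward and so give at most $g$. Stopping gives $-(1-u_t)P\le-2H\le g$.

Hence $V^*\le g$ on this set, and

$$Q^*(s_0,(1-w_1,+))\le\gamma^nG(u_n).\tag{5}$$

We have $u_n(H+(y+1)n)<0.11$, while $\rho H/2=H/(60n)>0.13$. Subtracting (5) from (4) therefore leaves more than

$$\gamma^n\Big(2+\frac\rho2\Big)H=2\gamma^n\Big(1+\frac1{120n}\Big)H.$$

Since $(1+\frac1{200n})(1+\frac1{400n})\le1+\frac1{120n}$, Lemma 3 applies. □

The mappings in this proof are close to deterministic: their softness is at most $1/(1600nH-2)$.

### 2.3 Compact Parameterizations

The online method of [9] represents the mapping in the Boltzmann form $f_s(x)\propto\exp\langle\theta_x,\phi(s)\rangle$, with given features $\phi$. Features of this kind do not remove the difficulty.

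COROLLARY 1. *Theorems 1 and 2 remain true if the planner is also given features of dimension at most $6n+13$ for which $f$ is a limit of Boltzmann mappings.*

PROOF. Use an indicator for each copy, one for each triple $(t,i,\tau)$, and one for each event "$s$ is a node whose string has $j$th bit $b$." These features do not depend on $w$, so Lemma 3 is unaffected.

The number $\mu(s)$ of positions at which the string of a node disagrees with $w$ is linear in the features. Let $f^{\rm o}_s$ and $f^{\rm c}_s$ be the distributions that the node would receive if it were open and closed, respectively. For fixed $w$, they depend only on $(t,i,\tau)$.

At a node, give an open source state $x$ the exponent

$$\ln(f^{\rm o}_s(x)+\exp(-C))+C(1-2\mu(s)),$$

and give any other source state the exponent $\ln(f^{\rm c}_s(x)+\exp(-C))$. At a copy, use $\ln(f_s(x)+\exp(-C))$. These exponents are linear in the features. As $C\to\infty$, the mapping tends to $f^{\rm o}_s$ at nodes with $\mu(s)=0$, to $f^{\rm c}_s$ at the other nodes, and to $f_s$ at copies. □

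## 3. PLANNING ALGORITHM

We now give a planner that matches both lower bounds. It never constructs a mapping. By Lemma 1(a), every lifted value lies within $K$ of one of the $k$ source values. The planner alternates a short lookahead with rounding to this set of possible values.

### 3.1 Multilevel Lookahead

We need a $j$-step lookahead whose cost is exponential in $j$ but has a fixed polynomial dependence on the accuracy. Multilevel Monte Carlo [4, 5] provides one. It has been applied to nested expectations and Bellman equations in [2, 10], and the next lemma is a simple variant of those methods.

LEMMA 4. *Let $U$ be a randomized procedure whose output on input $s$ has mean $v(s)$. Suppose that its outputs, and the values of $L^jv$ for all $j\ge0$, lie in a known interval of length $W$. For $j\ge1$ and $0<\xi\le W$, one can compute numbers $q(a)$ with*

$$\mathbb E\max_a|q(a)-(BL^{j-1}v)(s,a)|^2\le\xi^2,$$

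*using at most $(2|A|)^{O(j)}(W/\xi)^3$ queries and calls to $U$.*

PROOF. Put $h=\lceil\log_4(28|A|)\rceil$ and $D=12|A|\,8^h$. We construct estimators $E_{j,\ell}(s)$ of $(L^jv)(s)$ with mean squared error at most $W^24^{-\ell}$ and cost at most $D^j8^\ell$.

Let $E_{j,0}$ be the midpoint $c$ of the interval, and let $E_{0,\ell}$ be the average of $4^\ell$ calls to $U$. For $j,\ell\ge1$, put $r=\ell+h$ and

$$q(a)=R(s,a)+\gamma\Big(c+\sum_{i=1}^rY_i\Big),\qquad E_{j,\ell}(s)=\max_aq(a).$$

Here $Y_i$ is the average of $E_{j-1,i}(s')-E_{j-1,i-1}(s')$ over $6^{r-i}$ draws $s'\sim T(s,a,\cdot)$. All draws and recursive calls use fresh randomness.

The means of the $Y_i$ telescope, so $q(a)$ has bias at most $W2^{-r}$. Each difference has second moment at most $9W^24^{-i}$, so $q(a)$ has variance at most

$$9W^24^{-r}\sum_{i=1}^r(4/6)^{r-i}\le27W^24^{-r}.$$

Its mean squared error is thus at most $28W^24^{-r}\le W^24^{-\ell}/|A|$. Summing over actions bounds the expected maximum squared error by $W^24^{-\ell}$. The same bound follows for $E_{j,\ell}$.

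The cost is at most

$$|A|\sum_{i=1}^r6^{r-i}(1+2D^{j-1}8^i)\le12|A|\,D^{j-1}8^r=D^j8^\ell.$$

To finish, take the least $\ell\ge1$ with $W2^{-\ell}\le\xi$. □

### 3.2 Rounding to Source Values

Fix an integer $n\ge1$, and define

$$Z=\bigcup_{x\in X}[V'(x)-K,\ V'(x)+K],\qquad\eta=\frac K{16n},\qquad W=2\Lambda+KH+6K.$$

By Lemma 1(a), $\hat V(s)\in Z$ for every $s$. To *round up* a number is to replace it by the least element of $Z$ that is no smaller, or by $\max Z$ if there is none.

We define procedures $U_0,\dots,U_{k^2}$, and write $v_i(s)$ for the mean of $U_i(s)$. The procedure $U_0$ returns $\min Z$. The procedure $U_{i+1}(s)$ has two steps.

1. Estimate $(L^{17n}v_i)(s)$ by $\max_aq(a)$, using Lemma 4 with $U=U_i$ and $\xi=\eta\sqrt{\eta/W}$.
2. Subtract $2\eta$ from the estimate, round up, and return the result.

In Lemma 4 we use the interval $I=[\min Z-\Lambda-KH-3K,\ \max Z+K]$, which has length $W$.

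LEMMA 5. *For each $i\le k^2$, the procedure $U_i$ and the interval $I$ satisfy the hypothesis of Lemma 4. Moreover,*

$$\|v_{k^2}-V^*\|_\infty\le\beta H+\frac{KH}{2n}+\eta.$$

PROOF. Let $\Delta$ be the set of nonnegative differences of elements of $Z$. It is compact, contains zero, and is covered by $k^2$ intervals of length $4K$. Put $\delta_0=\max\Delta=\Lambda+2K$. Let $\delta_{i+1}$ be the largest element of $\Delta$ that does not exceed

$$(1-\gamma^{17n})\beta H+\gamma^{17n}\delta_i+4\eta.\tag{6}$$

We show by induction that

$$\hat V-\delta_i-\eta\le v_i\le\hat V+\eta.\tag{7}$$

This holds for $i=0$. If it holds for $i$, then Lemma 1(b) gives, for all $j\ge0$,

$$\hat V-(1-\gamma^j)\beta H-\gamma^j\delta_i-\eta\le L^jv_i\le\hat V+\eta.$$

These values lie in $I$, as do the outputs of $U_i$. Hence Lemma 4 applies. By Markov's inequality, the estimate in step 1 is within $\eta$ of $(L^{17n}v_i)(s)$ except with probability $\eta/W$.

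When the estimate is this accurate, the number being rounded is at most $\hat V(s)$, and it falls short by at most (6). Because $\hat V(s)\in Z$, rounding up does not overshoot it. The remaining shortfall belongs to $\Delta$, and so is at most $\delta_{i+1}$. When the estimate fails, the output is still within $W$ of $\hat V(s)$. Taking expectations proves (7) for $i+1$.

Now put $\kappa_i=\delta_i-\beta H$, so that $\kappa_{i+1}\le\gamma^{17n}\kappa_i+4\eta$. Suppose that $\kappa_{i+1}>KH/(2n)$. Then $\kappa_{i+1}-4\eta>KH/(4n)$. Using $\gamma^{-17n}\ge1+17n/H$ and $4\eta\le K/4$, we get

$$\kappa_i\ge\Big(1+\frac{17n}H\Big)(\kappa_{i+1}-4\eta)>\kappa_{i+1}-4\eta+\frac{17K}4\ge\kappa_{i+1}+4K.$$

If $\kappa_{k^2}$ exceeded $KH/(2n)$, this argument could be repeated down to $i=0$. The $k^2+1$ points $\delta_0,\dots,\delta_{k^2}$ of $\Delta$ would then be pairwise more than $4K$ apart, which is impossible.

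Hence $\delta_{k^2}\le\beta H+KH/(2n)$. Combining (7) with $\hat V-\beta H\le V^*\le\hat V$ completes the proof. □

THEOREM 3. *For every integer $n\ge1$ there is a planner with error*

$$\gamma^n\Big(\beta+\frac Kn\Big)H$$

*and cost at most $(2|A|)^{O(k^2n)}\,(H+\Lambda/K)^{O(k^2)}$. Here $\beta\le K$ always, and $\beta=0$ if $f$ is exact. The planner does not need to know $\beta$, and it queries only $s_0$ and states returned by earlier queries.*

PROOF. Apply Lemma 4 at $s_0$ with $U=U_{k^2}$, $j=n$ and $\xi=\gamma^n\eta/2$. With probability at least $3/4$, every $q(a)$ is within $\gamma^n\eta$ of $(BL^{n-1}v_{k^2})(s_0,a)$. By contraction and Lemma 5, the total error is at most

$$\gamma^n\Big(\beta H+\frac{KH}{2n}+2\eta\Big)\le\gamma^n\Big(\beta+\frac Kn\Big)H.$$

There are $k^2+1$ nested applications of Lemma 4. Since $\gamma^{-n}\le2^n$, each multiplies the cost by at most $(2|A|)^{O(n)}(W/\eta)^{O(1)}$. Finally, $W/\eta\le64n(H+\Lambda/K)$. □

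### 3.3 The Threshold

Fix bounds of at least thirteen on the number of source states and at least five on the number of actions. Let $N(\varepsilon)$ be the least cost at which a planner achieves error $\varepsilon$ for all sources within these bounds that have $\Lambda\le200H^2K$. Let $N_{\rm ex}(\varepsilon)$ be the same quantity when $f$ is promised to be exact.

COROLLARY 2. *There are positive constants $c_1,c_2,c_3$, depending only on the two fixed bounds, for which the following hold.*

*(a) For $-1/8\le\theta\le1$, let $n(\theta)=\min(1/\theta,\sqrt H)$ if $\theta>0$, and $n(\theta)=\max(|\theta|H,\sqrt H)$ if $\theta\le0$. Then*

$$c_1n(\theta)-c_2\le\log\big(1+N((1+\theta)KH)\big)\le c_3\,(n(\theta)+\log H).$$

*(b) For $1\le\alpha\le H$,*

$$c_1\alpha-c_2\le\log\big(1+N_{\rm ex}(KH/\alpha)\big)\le c_3\,(\alpha+\log H).$$

PROOF. For the upper bound in (a), Theorem 3 gives error at most $\gamma^n(1+1/n)KH$. Note that $\gamma^n(1+1/n)\le\exp(1/n-n/H)$. If $\theta>0$, both $n=\lceil1/\theta\rceil$ and $n=\lceil\sqrt H\rceil$ suffice. If $\theta\le0$, take $n=\lceil\sqrt H+2|\theta|H\rceil$. The factor is then at most $\exp(-2|\theta|)\le1+\theta$.

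For the lower bound in (a), suppose that $1\le n\le\sqrt{H/800}$. Then $n\le H/8$ and

$$\gamma^n\Big(1+\frac1{200n}\Big)\ge1+\frac1{200n}-\frac{2n}H\ge1+\frac1{400n}.$$

Theorem 2 therefore applies to every such $n$ if $\theta\le0$, and to every such $n\le1/(400\theta)$ if $\theta>0$. For $\theta<0$ it also applies to $n=\lfloor|\theta|H\rfloor$, because $\gamma^n\ge1-n/H\ge1+\theta$.

For (b), use Theorem 3 with $n=\lceil\alpha\rceil$ and Theorem 1 with $n=\lfloor\alpha/20\rfloor$. In both parts, whenever the largest admissible $n$ is zero, the lower bound is absorbed by $c_2$. □

In words, the cost is polynomial in $H$ at any constant factor above the bound of [9], and exponential in $H$ at any constant factor below it. The transition occupies a window of relative width about $1/\sqrt H$. Matching the bound itself costs $2^{\Theta(\sqrt H)}$ queries.

## 4. DISCUSSION

In [9], the quantity $K/(1-\gamma)$ bounds the error of a given mapping. Our results show that it also measures how much can be learned cheaply when the mapping is unknown. The two roles are distinct. The mappings of Theorem 1 have no error, yet improving on $K/(1-\gamma)$ by a factor $\alpha\le H$ is exponentially expensive in $\alpha$.

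The planner of Theorem 3 uses only the $k$ optimal values of the source, whereas the lower bounds grant the full source model. In the worst case, and up to the constants in Corollary 2, the source's transition structure therefore saves no further queries. None of this conflicts with the quadratic program of [9], whose running time is polynomial in the number of target states. Our hard targets have exponentially many.

The results also apply to choosing one action. Acting greedily on estimates with error $\varepsilon$ gives an action whose Q-value is within $2\varepsilon$ of the best. In both lower bounds, any such action reveals $w_1$. We do not determine the cost of obtaining a whole policy of a given quality.

Several restrictions remain. The hard sources have constant size, but their parameters depend on $\gamma$ and $n$. In Theorem 2, their rewards are larger than $K$ by a factor of order $nH$. The planner needs a simulator that can be restarted at visited states, and it assumes that (1) and (2) hold exactly. Our bounds match for a fixed number of source states, and we do not determine the best dependence of the exponent on that number.

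Belomestny [3] studies the cost of estimating one optimal value under Lipschitz assumptions on a continuous state space. It would be interesting to learn whether such regularity, which the continuous example of [9] suggests, moves the threshold found here.
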